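# Sharp limits of LOO-PIT dependence in Bayesian models of any complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the leave-one-out probability integral transform (LOO-PIT) values of a correct Bayesian model can depart from an independent uniform sample. The prior and the parameter space are arbitrary. We assume only that the observations are conditionally independent and contain a fixed amount of noise. For $n$ observations and at most $p\le n$ effective parameters, the largest possible mean of the Cramér–von Mises statistic is of order $1+p/\sqrt n$. The upper bound is explicit and holds at every sample size, and the matching lower bound holds with probability close to one. When $p$ is proportional to $n$, the LOO-PIT empirical distribution therefore still converges to the uniform, but its worst-case rate in $L^2$ is $n^{-1/4}$. Dependence need not make uniformity tests conservative. As soon as $p/\sqrt n\to\infty$, the Kolmogorov–Smirnov, Anderson–Darling and POT-C tests can reject a correct model with probability tending to one. Such rejection also occurs in logistic regression with variable selection.

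## 1 Introduction

A model check can be interpreted only if we know how it behaves when the model is correct. LOO-PIT checking (Gelfand et al., 1992) locates each observation in the predictive distribution obtained from the others. It then compares the empirical cumulative distribution function (ECDF) of these locations with the uniform distribution. Under a correct model each location is uniform, but the locations are dependent. Common reference distributions ignore this, including the simultaneous envelope of Säilynoja et al. (2022).

Tesso and Vehtari (2026) study the dependence through a Bernstein–von Mises expansion. They relate its strength to $\hat p_{\rm loo}/n$, where $\hat p_{\rm loo}$ is the effective number of parameters, and find that it makes independence-based tests conservative. They propose combination tests, with POT-C as the default. Their expansion concerns regular models of fixed dimension, while their experiments concern models with $\hat p_{\rm loo}$ comparable to $n$. This leaves two basic questions about complex models. Must the ECDF of a correct model approach the diagonal at all? And how does the possible departure depend on complexity?

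We answer both questions without smoothness, identifiability, exchangeability or posterior concentration.

1. We derive an exact decomposition of LOO-PIT dependence into a part that contracts the ECDF and a part that can inflate it (Proposition 1).
2. We prove that the inflation is at most of order $p/\sqrt n$, for every prior and sample size (Theorem 1). This gives a finite-sample test and a simultaneous band.
3. We show that this order is attained, with probability close to one, throughout the range $\sqrt n\ll p\le n$ (Theorem 2).
4. We prove convergence of the ECDF under a weaker condition that covers standard hierarchical models (Theorem 3).
5. We exhibit correct models in which standard tests and POT-C have Type I error tending to one (Theorem 4 and Corollary 2).

Section 2 fixes notation, and Section 3 presents the dependence theory. Section 4 treats uniformity tests. Section 5 compares the results with earlier work, and Section 6 concludes. The proofs are in Appendix A.

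## 2 Predictive checking

### 2.1 LOO-PIT

Let $\theta$ have a proper prior on a standard Borel space. Given $\theta$, the real observations $y_1,\dots,y_n$ are independent, with densities $f_i(\cdot\mid\theta)$ relative to a $\sigma$-finite measure. Covariates are absorbed into $f_i$, and the whole model may depend on $n$. All probabilities refer to the joint law of $(\theta,y)$, so the null hypothesis includes the prior.

Write $\bar f_i=E[f_i(\cdot\mid\theta)\mid y_{-i}]$ for the LOO predictive density and $\bar F_i$ for its CDF. With independent uniform variables $\xi_i$ to handle discrete data (Czado et al., 2009), the LOO-PIT values are
$$U_i=(1-\xi_i)\bar F_i(y_i-)+\xi_i\bar F_i(y_i).$$
Each $U_i$ is uniform and independent of $(y_{-i},\xi_{-i})$. Let $\hat F_n$ be their ECDF. We measure its departure from uniformity by the Cramér–von Mises statistic
$$W_n=n\int_0^1\{\hat F_n(t)-t\}^2dt=\frac1{12n}+\sum_{i=1}^n\Big(U_{(i)}-\frac{2i-1}{2n}\Big)^2. \tag{1}$$
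Independent uniform values give $EW_n=1/6$.

We use two elementary inequalities:
$$\sup_t|\hat F_n(t)-t|\le\Big(\frac{3W_n}{n}\Big)^{1/3},\qquad\Big(\sum_i g(U_i)\Big)^2\le nW_n\int_0^1 g'(t)^2dt. \tag{2}$$
The first holds because $\hat F_n$ is monotone, so a departure of height $d$ contributes at least $d^3/3$ to the integral in (1). The second holds for Lipschitz $g$ with $\int_0^1g=0$, by integration by parts and Cauchy–Schwarz.

### 2.2 Model complexity and observation noise

Complexity is measured by the predictive cost of not knowing $\theta$:
$$K_i=\mathrm{KL}\{f_i(\cdot\mid\theta)\,\|\,\bar f_i\},\qquad D=\sum_iK_i,\qquad p_{\rm eff}=2(ED^2)^{1/2}.$$
For orientation, $2D$ is approximately $\chi^2_d$ in a regular model with $d$ parameters. The estimate used in practice (Vehtari et al., 2017) is
$$\hat p_{\rm loo}=\sum_i\log\frac{E[f_i(y_i\mid\theta)\mid y]}{\bar f_i(y_i)}.$$
Since $EK_i=E\log\{f_i(y_i\mid\theta)/\bar f_i(y_i)\}$, Jensen's inequality given $y$ shows that
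$$ED\le E\hat p_{\rm loo}. \tag{3}$$

**Definition (Noise level).** A model has noise level $\varepsilon>0$ if there are probability densities $\nu_i$ such that $f_i(\cdot\mid\theta)\ge\varepsilon\nu_i$ for all $i$ and $\theta$.

Normal, Student-$t$, binomial and Poisson likelihoods satisfy this when their observation-level parameters lie in a compact set. So does any likelihood with a fixed zero-inflation or outlier component. Neither the number of parameters nor their prior dependence is restricted.

**Remark.** Some noise is necessary. Let $y\in\{-1,1\}^n$ have probability $2^{-n}(1+\frac12\prod_iy_i)$, and take $\theta=y$. Then $K_i\le\log4$, so $p_{\rm eff}=O(n)$. Yet with probability $1/4$ all the $\bar f_i(y_i)$ equal $1/4$, and then no $U_i$ lies in $(1/4,3/4)$.

## 3 LOO-PIT dependence theory

### 3.1 An exact decomposition

Draw $y_j'\sim\nu_j$, independently of each other and of everything else. A superscript $(j)$ marks a quantity recomputed with $y_j$ replaced by $y_j'$. Define
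$$h_i(t)=\mathbb I(U_i\le t)-t,\qquad e_i=E[h_i\mid\theta,y_{-i}],\qquad\rho_i=\frac{\nu_i(y_i)}{f_i(y_i\mid\theta)}.$$
Norms and inner products are those of $L^2(0,1)$.

**Proposition 1.** *In every model with a positive noise level,*
$$nEW_n=\frac n6+\sum_iE\big[\rho_i^2\|e_i\|^2\big]-E\Big\|\sum_i\rho_ie_i\Big\|^2+\sum_{i\ne j}E\big\langle h_i-h_i^{(j)},\,h_j-h_j^{(i)}\big\rangle. \tag{4}$$

The first term is the value under independence, and the second is a diagonal correction. The third comes from the shared uncertainty about $\theta$ and can only contract the ECDF. The last records mutual influence: $y_j$ moves $U_i$ while $y_i$ moves $U_j$. It can be positive and much larger than the others.

### 3.2 Dependence is bounded by complexity divided by $\sqrt n$

**Theorem 1.** *Let the noise level be $\varepsilon$ and let $n\ge\max(3,1/\varepsilon)$. For every prior,*
$$EW_n\le\frac16+\frac{5\,p_{\rm eff}}{\sqrt{\varepsilon n}} \tag{5}$$
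*and*
$$EW_n\le\frac16+\frac{16}n+\frac{25}{\varepsilon}\sqrt{\frac{\log n}{n}}\;E\hat p_{\rm loo}. \tag{6}$$

The proof uses the optimality of Bayesian prediction. If replacing $y_j$ by noise changes a predictive distribution, it must raise the expected logarithmic loss. But the data already contain a random number of pure-noise observations, with standard deviation of order $\sqrt n$. One more, at a random position, is almost undetectable. This limits the total influence of the observations, whatever the shape of the posterior.

If the likelihood is also bounded above, no assumption on complexity is needed.

**Corollary 1.** *Suppose in addition that $f_i(\cdot\mid\theta)\le Ar_i$ for probability densities $r_i$. Then, for every prior on every parameter space,*
$$E\int_0^1\{\hat F_n(t)-t\}^2dt\le\frac1{6n}+\frac{10(\log A+\sqrt2)}{\sqrt{\varepsilon n}}.$$

### 3.3 The bound is attained

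**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,L>0$ with the following property. Whenever $L\sqrt n\le p\le n$, some model for $n$ integer-valued observations has noise level $1/2$, satisfies $p_{\rm eff}\le p$ and $E\hat p_{\rm loo}\le p$, and has*
$$P\big(W_n\ge c\,p/\sqrt n\big)\ge1-\eta.$$

The extremal model is zero-inflated. It has many crossed binary effects, each shared by about $\sqrt n$ observations. About $p/\sqrt n$ effects remain undetermined by the data. Each of them moves about $\sqrt n$ PIT values together, and their number has Poisson fluctuations.

A model without unknown parameters has $EW_n=1/6$, which covers the range $p<L\sqrt n$. Theorems 1 and 2 therefore give, for each fixed $\varepsilon\le1/2$,
$$\boxed{\ \sup\big\{EW_n:\ \text{noise level }\varepsilon,\ p_{\rm eff}\le p\big\}\ \asymp\ 1+\frac p{\sqrt n},\qquad0\le p\le n.\ } \tag{7}$$
The implied constants depend only on $\varepsilon$. The same law holds with $E\hat p_{\rm loo}$ in place of $p_{\rm eff}$, up to a factor $\sqrt{\log n}$. In particular, $\hat p_{\rm loo}/n\to0$ does not by itself make the dependence negligible.

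**Remark.** Additional structure can rule out inflation. Suppose the data are continuous and each $\bar F_j(x)$ is non-increasing in every other observation. Given $y_{-i}$, the variable $h_i(t)$ is centred and non-increasing in $y_i$, while $h_j(t)$ is non-decreasing in $y_i$ for $j\neq i$. Chebyshev's covariance inequality then gives $EW_n\le1/6$ at any complexity.

### 3.4 Without a uniform noise level

Convergence of the ECDF needs much less than Theorem 1 assumes.

**Theorem 3.** *For a sequence of models, suppose there are densities $\nu_i$ such that $f_i(x\mid\theta)>0$ whenever $\nu_i(x)>0$. If the variables $\rho_i$ and $K_i$ are uniformly integrable over all $i$ and $n$, then $\sup_t|\hat F_n(t)-t|\to0$ in probability.*

*These conditions hold if $f_i(\cdot\mid\theta)=f(\cdot\mid\phi_i(\theta))$ for a fixed family with common support, all the $\phi_i$ have one fixed marginal prior, and $E\,\mathrm{KL}\{f(\cdot\mid\phi_1)\,\|\,r\}<\infty$ for some density $r$.*

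This covers the normal, binomial and Poisson random-intercept models in the power study of Tesso and Vehtari (2026). For these, take $r$ to be Cauchy, uniform and proportional to $(1+x)^{-2}$, respectively. The group sizes are unrestricted, and the group effects may be arbitrarily dependent.

## 4 Consequences for uniformity tests

### 4.1 A finite-sample test and band

Let $Q_n$ be any of the preceding upper bounds on $EW_n$. By Markov's inequality, rejecting when $W_n>Q_n/\alpha$ has level at most $\alpha$. By (2), the band
$$|\hat F_n(t)-t|\le\{3Q_n/(\alpha n)\}^{1/3},\qquad0\le t\le1, \tag{8}$$
has simultaneous coverage at least $1-\alpha$.

The constants are conservative. However, Theorem 2 shows that no critical value for $W_n$ of smaller order than $1+p/\sqrt n$ is valid over the class in (7).

### 4.2 Type I error under high model complexity

Inflation also occurs in a familiar model. Consider $G$ groups of $m$ observations $y_i\in\{-1,1\}$, so that $n=Gm$. Each observation has $k$ known covariates $x_{i1},\dots,x_{ik}$, generated as independent fair signs. Each group independently selects a covariate $J$ uniformly at random, and within the group
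$$P(y_i=1\mid J)=\operatorname{logit}^{-1}(x_{iJ}\log3).$$
We place the number of candidates at the threshold for identifying $J$:
$$k=\lceil e^{mI}\rceil,\qquad I=\tfrac34\log3-\log2\approx0.131.$$
For every design, Corollary 1 applies with $\varepsilon=1/2$ and $A=3/2$. All LOO importance ratios lie in $[1/3,3]$.

**Theorem 4.** *In this model, with probabilities also averaged over the design, there is $c>0$ such that:*

*(a) If $G=1$, then $EW_n\ge c\sqrt n$ for all large $n$. Thus the order in Corollary 1 is sharp.*

*(b) If $m\to\infty$ and $G/\sqrt m\to\infty$, then for every $z>0$,*
$$\liminf P\big(W_n\ge cz^2\sqrt m\big)\ge P\big(|\mathcal N(0,1)|\ge z\big).$$

Taking $m\sim\log n$ gives $W_n\to\infty$ in probability with fewer than $n^{1/7}$ candidate covariates.

The POT-C test computes two-sided $p$-values $p^{(i)}$ for $U_{(i)}$ under $\mathrm{Beta}(i,n+1-i)$. We consider the truncated Cauchy combination, which Tesso and Vehtari (2026) found the more powerful version. It rejects when
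$$T=\frac1n\sum_i\cot(\pi p^{(i)})\,\mathbb I(p^{(i)}<1/2)$$
exceeds a fixed Cauchy quantile.

**Corollary 2.** *At any fixed level, POT-C and the usual Cramér–von Mises, Kolmogorov–Smirnov and Anderson–Darling tests reject the correct model of Theorem 4(b) with probability tending to one. For every sequence $p_n\le n$ with $p_n/\sqrt n\to\infty$, the same holds for some sequence of correct models with noise level $1/2$ and $E\hat p_{\rm loo}\le p_n$.*

## 5 Related methods

**Empirical processes with estimated parameters.** Durbin (1973) described the contraction of the ECDF in regular models. For in-sample regression residuals, Portnoy (1986) and Mammen (1996) found a bias that matters once the dimension reaches $\sqrt n$. The threshold in (7) has a different cause, since $E\hat F_n(t)=t$ exactly. Deb (2025) proves central limit theorems for conditionally centred sums, a class that includes linear LOO residual statistics. He assumes bounded row sums for the interactions between observations. Here a bound on the interactions is a conclusion.

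**Stability of cross-validation.** Controlling a covariance by perturbing two observations goes back to Rogers and Wagner (1978), and Proposition 1 uses this device. A mean squared error of order $n^{-1/2}$ is known for the LOO risk estimate of voting rules (Devroye and Wagner, 1979; Nachum et al., 2025). For majority vote it comes from rare ties, and Theorem 4(a) is a Bayesian counterpart. In Theorem 2 the large departure is typical.

**Influence and decoupling.** The pinning lemma of Montanari (2008) bounds posterior correlations after averaging over a random perturbation, which removes the effect of thresholds. Theorem 1 concerns the unperturbed model, including at thresholds. Its proof adapts the classical $\sqrt n$ bound on the total influence of a monotone Boolean function (O'Donnell, 2014), with Bayesian optimality in place of monotonicity. The random set system in Theorem 2 is modelled on a construction of Talagrand (1996). Step 1 of Appendix A.6 is the critical-temperature calculation for the random energy model (Bovier et al., 2002).

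## 6 Conclusion

LOO-PIT checking remains meaningful in models of any dimension, provided each observation is noisy and carries a bounded amount of information. Its worst-case calibration is governed by $p/\sqrt n$. Below that threshold, the mean Cramér–von Mises statistic is asymptotically no larger than under independence. Above it, a correct model can fail the usual checks with probability tending to one.

The results concern exact LOO predictions and data generated from the prior predictive distribution. The examples are tuned to detection thresholds and have small constants, so they do not conflict with the conservative behaviour seen in simulations of ordinary hierarchical models.

Two questions remain open. For $p\asymp n$, the narrowest universally valid band has half-width between the orders $n^{-1/4}$ and $n^{-1/6}$, by Theorem 2 and (8). For likelihoods bounded on both sides, we have determined the worst-case order of $W_n$ in mean, but not in probability.

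## Appendix A. Supporting derivations

In A.1–A.4, $f_i(x\mid\theta)>0$ whenever $\nu_i(x)>0$. Given $\theta$, the $\rho_j$ are then independent with mean one. For any nonnegative or bounded function $\Phi$ of $(\theta,y)$,
$$E\Phi^{(j)}=E[\rho_j\Phi]. \tag{9}$$
Replacing both $y_i$ and $y_j$ corresponds in the same way to the factor $\rho_i\rho_j$. For $i\neq j$ put
$$a_{ij}=\mathrm{TV}\big(\bar f_i,\bar f_i^{(j)}\big),\qquad R=\sum_l(\rho_l-1).$$
Note that $|U_i-U_i^{(j)}|\le a_{ij}$.

### A.1 The decomposition: Proposition 1

We have $nW_n=\|\sum_ih_i\|^2$ and $E\|h_i\|^2=1/6$. Fix $i\ne j$. The function $h_i^{(j)}$ is determined by $(y_{-j},\xi_i,y_j')$, and $U_j$ is uniform and independent of this triple. Hence $E\langle h_i^{(j)},h_j\rangle=0$. Likewise $E\langle h_i,h_j^{(i)}\rangle=0$, so
$$E\langle h_i,h_j\rangle=E\big\langle h_i-h_i^{(j)},h_j-h_j^{(i)}\big\rangle-E\big\langle h_i^{(j)},h_j^{(i)}\big\rangle.$$

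Condition on $\theta$, on $y'$, and on the observations other than $y_i,y_j$. Then $h_i^{(j)}$ depends only on $(y_i,\xi_i)$ and $h_j^{(i)}$ only on $(y_j,\xi_j)$. They are conditionally independent, with means $e_i^{(j)}$ and $e_j^{(i)}$. Since $e_i$ does not involve $y_i$ and $e_j$ does not involve $y_j$, the two-replacement form of (9) gives
$$E\big\langle h_i^{(j)},h_j^{(i)}\big\rangle=E\big\langle e_i^{(j)},e_j^{(i)}\big\rangle=E\langle\rho_ie_i,\rho_je_j\rangle.$$
The sum of the right-hand side over $i\ne j$ is $E\|\sum_i\rho_ie_i\|^2-\sum_iE[\rho_i^2\|e_i\|^2]$. This proves (4). ∎

### A.2 From mutual influence to predictive loss

**Lemma 1.** *For $i\ne j$,* $\;E\langle h_i-h_i^{(j)},h_j-h_j^{(i)}\rangle\le4Ea_{ij}^2+4Ea_{ji}^2$.

*Proof.* The function $|h_i-h_i^{(j)}|$ is the indicator of the interval between $U_i$ and $U_i^{(j)}$, which has length at most $a_{ij}$. The inner product is therefore at most the length of the intersection of two such intervals. On $\{a_{ji}\le a_{ij}\}$, this length is at most
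$$a_{ij}\,\mathbb I\big(|U_i-U_j^{(i)}|\le2a_{ij}\big).$$
Both $a_{ij}$ and $U_j^{(i)}$ are functions of $(y_{-i},\xi_j,y')$, and $U_i$ is uniform and independent of these variables. So the displayed quantity has mean at most $4Ea_{ij}^2$. The event $\{a_{ij}<a_{ji}\}$ is handled symmetrically. ∎

**Lemma 2.** *Suppose $EK_i<\infty$. For $j\neq i$ and any random variable $\psi\in[0,1]$,*
$$Ea_{ij}^2\le E\big[\psi\,(K_i^{(j)}-K_i)\big]+2E(1-\psi).$$

*Proof.* By (9), $K_i^{(j)}$ is almost surely finite. The inequality $\log s\ge2(1-s^{-1/2})$ gives
$$K_i^{(j)}-K_i=\int f_i(\cdot\mid\theta)\log\frac{\bar f_i}{\bar f_i^{(j)}}\ \ge\ 2H,\qquad H=1-\int f_i(\cdot\mid\theta)\Big(\frac{\bar f_i^{(j)}}{\bar f_i}\Big)^{1/2}.$$
Given $(y_{-i},y_j')$, both predictive densities are fixed and $f_i(\cdot\mid\theta)$ has mean $\bar f_i$. The usual comparison of Hellinger and total variation distances then gives
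$$E[H\mid y_{-i},y_j']=1-\int\big(\bar f_i\,\bar f_i^{(j)}\big)^{1/2}\ge a_{ij}^2/2.$$
Finally, $H\le1$ implies $\psi H\ge H-(1-\psi)$. Taking expectations proves the claim. ∎

### A.3 The upper bounds: Theorem 1 and Corollary 1

The value $e_i(t)$ is the difference between the probabilities of $\{U_i\le t\}$ when $y_i$ is drawn from $f_i(\cdot\mid\theta)$ and from $\bar f_i$. Pinsker's inequality therefore gives $\|e_i\|^2\le K_i/2$. Also $0\le\rho_i\le1/\varepsilon$, so $E[\rho_i^2\mid\theta,y_{-i}]\le1/\varepsilon$. Dropping the negative term in (4) and applying Lemma 1, we obtain
$$EW_n\le\frac16+\frac{ED}{2\varepsilon n}+\frac8n\sum_{i\ne j}Ea_{ij}^2. \tag{10}$$
We may assume that the right-hand side of the bound being proved is finite.

**Proof of (5).** Apply Lemma 2 with $\psi=1$, and then (9). Since $K_i$ does not involve $y_i$, we have $E[K_i(\rho_i-1)]=0$. Thus
$$\sum_{i\ne j}Ea_{ij}^2\le\sum_{i,j}E[K_i(\rho_j-1)]=E[DR]\le\frac{p_{\rm eff}}2\sqrt{\frac n\varepsilon}.$$
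The last step uses Cauchy–Schwarz and $ER^2\le n/\varepsilon$, which follows from conditional independence. Substituting into (10), with $ED\le p_{\rm eff}/2$ and $\varepsilon n\ge1$, gives (5).

**Proof of (6).** Let $x=\sqrt{n\log n}/\varepsilon$. Let $\chi$ equal $1$ on $(-\infty,x]$ and $0$ on $[2x,\infty)$, and be linear in between. Put $\psi_j=\chi\{R-(\rho_j-1)\}$. This weight does not involve $y_j$. Hoeffding's inequality given $\theta$ shows that
$$E(1-\psi_j)\le e^{-2x^2\varepsilon^2/n}=n^{-2}.$$
Lemma 2, equation (9) and the identity $E[K_i\psi_i(\rho_i-1)]=0$ give
$$\sum_{i\ne j}Ea_{ij}^2\le E\Big[D\sum_j\psi_j(\rho_j-1)\Big]+2.$$
Because $\chi$ is $(1/x)$-Lipschitz and $|\rho_j-1|\le1/\varepsilon$,
$$\sum_j\psi_j(\rho_j-1)\le\chi(R)R+\frac1x\sum_j(\rho_j-1)^2\le2x+\frac n{\varepsilon^2x}\le3x.$$
Hence $\sum_{i\ne j}Ea_{ij}^2\le3x\,ED+2$. Now (10) and (3) give (6). ∎

**Proof of Corollary 1.** For any density $r_i$,
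$$K_i\le\mathrm{KL}\{f_i(\cdot\mid\theta)\,\|\,r_i\}+E[\ell_i\mid\theta,y_{-i}],\qquad\ell_i=\log_+\frac{r_i(y_i)}{\bar f_i(y_i)}. \tag{11}$$
The ratio $r_i(y_i)/\bar f_i(y_i)$ has mean at most one. Therefore $P(\ell_i>s)\le e^{-s}$ and $E\ell_i^2\le2$. Under the assumption of the corollary, the first term in (11) is at most $\log A$. Minkowski's inequality gives $p_{\rm eff}\le2n(\log A+\sqrt2)$, and (5) applies. ∎

### A.4 Convergence of the ECDF: Theorem 3

As in A.1, $E\langle h_i,h_j\rangle=E\langle h_i-h_i^{(j)},h_j\rangle$ for $i\ne j$. This is at most $Ea_{ij}$, so
$$\frac{EW_n}n\le\frac1{6n}+\Big(\frac1{n^2}\sum_{i\ne j}Ea_{ij}^2\Big)^{1/2}.$$
By (2), it suffices to show that the average on the right tends to zero.

Apply Lemma 2 with $\psi=\mathbb I(K_i^{(j)}\le s)$. By (9), $E[\psi K_i^{(j)}]=E[\rho_jK_i\mathbb I(K_i\le s)]$. Hence
$$Ea_{ij}^2\le E\big[(\rho_j-1)K_i\mathbb I(K_i\le s)\big]+E\big[(K_i+2)\mathbb I(K_i^{(j)}>s)\big]. \tag{12}$$
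By uniform integrability, $P(K_i^{(j)}>s)=E[\rho_j\mathbb I(K_i>s)]$ tends to zero as $s\to\infty$, uniformly in $i,j,n$. The second term of (12) therefore does too.

The first terms of (12), summed over $i\neq j$ and divided by $n^2$, contribute at most $sE|R|/n$. Truncating each $\rho_j$ at $u$ and centring given $\theta$ shows that
$$\frac{E|R|}n\le\frac u{\sqrt n}+2\sup_{j,n}E[\rho_j\mathbb I(\rho_j>u)].$$
Thus $E|R|/n\to0$. Letting $n\to\infty$ and then $s\to\infty$ proves the first assertion.

For the second assertion, let every $\nu_i$ be one fixed member of the family. All the $\rho_i$ then have the same integrable law. With $r_i=r$, the first term in (11) also has a fixed integrable law, and the second is bounded in $L^2$. Both arrays are therefore uniformly integrable. ∎

### A.5 The extremal models: Theorem 2

All constants below depend only on $\eta$. Since $n\ge L^2$, taking $L$ large also makes $n$ large.

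**Step 1: the model.** Let $\mathcal C$ be a finite list of subsets of $\{1,\dots,n\}$, with repetitions allowed. The parameter $\theta=(\sigma_C)_{C\in\mathcal C}$ consists of independent fair signs. Let $m_i(\theta)$ be a nonzero integer with sign $\prod_{C\ni i}\sigma_C$, whose absolute value is a one-to-one function of $(\sigma_C)_{C\ni i}$. Given $\theta$, let $y_i$ equal $0$ or $m_i(\theta)$, each with probability $1/2$. The noise level is $1/2$, with $\nu_i$ the point mass at zero.

The set $B=\{i:y_i=0\}$ is uniformly distributed and independent of $\theta$. Put
$$N_i=\#\{C\in\mathcal C:\ i\in C,\ C\setminus\{i\}\subseteq B\},\qquad Z=\sum_iN_i.$$
Given $y_{-i}$, exactly $N_i$ of the signs entering $m_i$ are unrevealed, and they remain independent and fair. So $\bar f_i$ puts mass $1/2$ at zero and spreads the rest equally over $2^{N_i}$ nonzero values. If $N_i\ge1$, half of these values are negative. It follows that
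$$2D=Z\log2\le Z,\qquad\hat p_{\rm loo}=\log2\sum_{i\notin B}N_i\le Z. \tag{13}$$

**Step 2: a test function.** Let $g(u)=16\big(\tfrac14-|u-\tfrac12|\big)_+-1$. Then $\int_0^1g=0$, $|g|\le3$ and $|g'|\le16$. Conditionally on $y$ there are three cases.

- If $N_i=0$, then $U_i$ is uniform on $[0,\frac12]$ or on $[\frac12,1]$, and $g(U_i)$ has mean $0$.
- If $N_i\ge1$ and $i\in B$, then $U_i$ is uniform on $[\frac14,\frac34]$, and $g(U_i)$ has mean $1$.
- If $N_i\ge1$ and $i\notin B$, then $U_i\notin(\frac14,\frac34)$, and $g(U_i)=-1$.

Let $X$ and $X'$ count the indices with $N_i\ge1$ inside and outside $B$, respectively. Since the $\xi_i$ are independent,
$$\sum_ig(U_i)=X-X'+\zeta,\qquad E\zeta^2\le9n. \tag{14}$$

**Step 3: a random list and its complexity.** Let $w=\lfloor\sqrt n\rfloor$ and $\lambda=c_0p/n$, where $c_0\le1/4$ is fixed in Step 4. Include each $w$-subset in $\mathcal C$ an independent Poisson number of times, with mean
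$$\kappa=\lambda\,2^{w-1}\Big/\binom{n-1}{w-1}.$$
Until Step 5, probabilities also average over $\mathcal C$, which is independent of $B$. Then $EN_i=\lambda$.

Let $M$ count the members of $\mathcal C$ contained in $B$. Given $B$, the variables $M$ and $(N_i)_{i\notin B}$ count disjoint classes of sets, so they are independent Poisson variables. Since $Z=wM+\sum_{i\notin B}N_i$, we get $\operatorname{Var}(Z\mid B)\le wE[Z\mid B]$.

Let $S,S'$ be independent uniform $(w-1)$-subsets of an $(n-1)$-set. Writing $2^{|S\cap S'|}$ as the number of subsets of $S$ contained in $S'$,
$$E\big[E(N_i\mid B)^2\big]=\lambda^2E\,2^{|S\cap S'|}\le\lambda^2\Big(1+\frac{w-1}{n-1}\Big)^{w-1}\le e\lambda^2.$$
Consequently, for $L\ge4$,
$$EZ^2\le e(n\lambda)^2+wn\lambda\le p^2/4. \tag{15}$$

**Step 4: anti-concentration.** Write $b=|B|$. By Chebyshev's inequality, choose $\tau$ such that $|b-n/2|\le\tau\sqrt n$ with probability at least $1-\eta/8$. Condition on such a $B$. Then $M$ is Poisson with mean
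$$\mu=\kappa\binom bw=\frac{b\lambda}w\prod_{l=1}^{w-1}\frac{2(b-l)}{n-l}.$$
There are fewer than $\sqrt n$ factors, each equal to $1+O(n^{-1/2})$. For large $n$ the product therefore lies in $[1/\Gamma,\Gamma]$, for some $\Gamma=\Gamma(\tau)\ge1$. Set $c_0=1/(4\Gamma)$. For some $c_1,c_2>0$,
$$c_1L\le\frac{c_1p}{\sqrt n}\le\mu\le\frac b{4w},\qquad w\sqrt\mu\ge c_2(p\sqrt n)^{1/2}\ge c_2\sqrt{Ln}. \tag{16}$$

Condition further on the members of $\mathcal C$ not contained in $B$. This fixes $X'$. The variable $X$ is the size of the union of $M$ independent uniform $w$-subsets of $B$. Given $M=l$, its mean is
$$x(l)=b\{1-(1-w/b)^l\}.$$
Its variance is at most $n$. Indeed, two given points are both uncovered with probability
$$\Big\{\frac{(b-w)(b-w-1)}{b(b-1)}\Big\}^l\le(1-w/b)^{2l},$$
so the coverage indicators have nonpositive covariances.

For $l\le2\mu$, Bernoulli's inequality and (16) give $x(l+1)-x(l)=w(1-w/b)^l\ge w/2$. Hence at most $4\delta\sqrt\mu+1$ integers $l\le2\mu$ satisfy $|x(l)-X'|\le\delta w\sqrt\mu$. Every Poisson$(\mu)$ point probability is at most $\mu^{-1/2}$, and $P(M>2\mu)\le1/\mu$. Thus, conditionally,
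$$P\big(|x(M)-X'|\le\delta w\sqrt\mu\big)\le4\delta+\mu^{-1/2}+\mu^{-1}.$$

Take $\delta=\eta/32$. The remainder $X-x(M)+\zeta$ in (14) has second moment at most $20n$ on the event considered. By (16) and Chebyshev's inequality, for sufficiently large $L$,
$$P\Big(\Big|\sum_ig(U_i)\Big|\le\tfrac12\delta c_2(p\sqrt n)^{1/2}\Big)\le\eta/2.$$
By (2), $P(W_n<cp/\sqrt n)\le\eta/2$ with $c=(\delta c_2/32)^2$.

**Step 5: fixing the list.** By Markov's inequality, the lists for which $P(W_n<cp/\sqrt n\mid\mathcal C)>\eta$ have probability at most $1/2$. By (15), those for which $E[Z^2\mid\mathcal C]>p^2$ have probability at most $1/4$. Some list has neither property. By (13), its model satisfies the theorem. ∎

### A.6 Variable selection: Theorem 4

First consider one group, with observations $1,\dots,m$. By symmetry assume $J=1$. Put
$$z_{il}=y_ix_{il},\qquad\Lambda_l=\prod_{i=1}^m(1+z_{il}/2),\qquad V=\frac1k\sum_{l\ge2}\Lambda_l.$$
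The $z_{il}$ are independent signs. They are fair for $l\ge2$, and $P(z_{i1}=1)=3/4$. Define $V_i$ in the same way as $V$, omitting the $i$th factor of each product. The likelihood of candidate $l$ is $2^{-m}\Lambda_l$, so $q_i=\bar f_i(y_i)$ satisfies
$$\frac1{2q_i}=\frac{(\Lambda_1/k)(1+z_{i1}/2)^{-1}+V_i}{\Lambda_1/k+V}. \tag{17}$$

**Step 1: $V\to1/2$ and $V_i\to1/2$ in probability.** By a change of measure, $E[\Lambda_2\mathbb I(\Lambda_2\in\cdot)]=P(\Lambda_1\in\cdot)$. The variable $\log\Lambda_1$ is a sum of $m$ independent, identically distributed, nondegenerate terms with mean $I$, and $\log k=mI+o(1)$. Put $t_\pm=k\exp(\pm m^{1/4})$ and split the sum defining $V$ into three parts.

- The part with $\Lambda_l\le t_-$ has mean $(1-1/k)P(\Lambda_1\le t_-)$, which tends to $1/2$ by the central limit theorem. Its variance is at most $t_-/k\to0$.
- The part with $t_-<\Lambda_l\le t_+$ has mean at most $P(t_-<\Lambda_1\le t_+)\to0$.
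- The remaining part is nonzero with probability at most $k/t_+\to0$, since $E\Lambda_2=1$.

The same argument applies with $m-1$ factors. The $V_i$ have a common law, and $(V,V_1,\dots,V_m)$ is independent of $(z_{i1})_i$.

**Step 2: the threshold event.** We have $\Lambda_1=3^a2^{-m}$, where $a=\#\{i:z_{i1}=1\}$ is $\mathrm{Bin}(m,3/4)$. The event $\mathcal E=\{1/2\le\Lambda_1/k<3/2\}$ specifies exactly one value of $a$, equal to $3m/4+O(1)$. Stirling's formula gives $P(\mathcal E)\ge c_3/\sqrt m$ for some $c_3>0$ and all large $m$.

On $\mathcal E$, the number $v=\Lambda_1/(\Lambda_1+k/2)$ lies in $[1/2,3/4]$. By (17) and Step 1, conditionally on $\mathcal E$, the value $q_i$ differs by $o(1)$ in mean, uniformly in $i$, from
$$q_+=\frac3{2(3-v)}\quad\text{if }z_{i1}=1,\qquad q_-=\frac1{2(1+v)}\quad\text{if }z_{i1}=-1.$$

Take $g(u)=6u^2-6u+1$. Then $\int_0^1g=0$, $|g|\le1$, $g(1-u)=g(u)$ and $\int_0^1g'^2=12$. Given the data and the design, the $U_i$ are independent and uniform on $[0,q_i]$ or $[1-q_i,1]$. The conditional mean of $g(U_i)$ is thus $\gamma(q_i)$, where $\gamma(q)=(1-q)(1-2q)$. With $S=\sum_{i\le m}g(U_i)$, conditionally on $\mathcal E$,
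$$\frac Sm=\frac34\gamma(q_+)+\frac14\gamma(q_-)+o_P(1)=-\frac{v^3(1-v)}{(3-v)^2(1+v)^2}+o_P(1).$$
The leading term is bounded away from zero on $[1/2,3/4]$. Therefore, for some $c_4>0$ and all large $m$,
$$\sigma_m^2:=ES^2\ge c_4m^{3/2}. \tag{18}$$

**Step 3: combining groups.** The group sums $S_1,\dots,S_G$ are independent copies of $S$, with mean zero and $|S|\le m$. By (2),
$$W_n\ge\frac{(S_1+\dots+S_G)^2}{12Gm}.$$
Part (a) follows from (18), with $c=c_4/12$. For part (b), the Lyapunov ratio satisfies
$$\frac{E|S|^3}{\sigma_m^3\sqrt G}\le\frac m{\sigma_m\sqrt G}\le\Big(\frac{\sqrt m}{c_4G}\Big)^{1/2}\to0.$$
Hence $(S_1+\dots+S_G)/(\sigma_m\sqrt G)$ converges in distribution to $\mathcal N(0,1)$. Together with (18), this proves (b) with the same $c$. ∎

### A.7 Type I error: Corollary 2

In Theorem 4(b), $W_n\to\infty$ in probability. The same is true for the models of Theorem 2 if we let $\eta=\eta_n\to0$ slowly enough.

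The squared Kolmogorov–Smirnov statistic $n\sup_t|\hat F_n(t)-t|^2$ is at least $W_n$, and the Anderson–Darling statistic is at least $4W_n$. The independence-based critical values of all three statistics are bounded in $n$. This settles the classical tests.

For POT-C, put $d_i=U_{(i)}-(2i-1)/(2n)$. The $\mathrm{Beta}(i,n+1-i)$ CDF at $u$ equals $P\{\mathrm{Bin}(n,u)\ge i\}$, so Hoeffding's inequality gives $p^{(i)}\le2\exp(-2nd_i^2)$. For $0<s\le1$ we have $\cot(\pi s)\,\mathbb I(s<1/2)\ge1/(\pi s)-1$. Using $e^x\ge x$ and (1),
$$T\ge\frac1n\sum_i\Big(\frac{e^{2nd_i^2}}{2\pi}-1\Big)\ge\frac1\pi\sum_id_i^2-1\ge\frac{W_n}\pi-2.$$
Thus $T\to\infty$ in probability, and POT-C rejects with probability tending to one. ∎
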